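\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bP}[1]{\mathbb{P}\left[{#1}\right]}
\newcommand{\bE}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\bEt}[1]{\mathbb{E}_{t}\left[{#1}\right]}
\newcommand{\1}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\avg}[1]{\left\langle #1 \right\rangle}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\begin{frontmatter}

\title{Power-of-two load balancing with heterogeneous servers in light traffic:
A short proof and a corrected second derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Poisson arrivals are routed by the power-of-two policy to finitely many first-come first-serve servers of
arbitrary speeds. Job requirements are i.i.d. with a finite exponential moment.
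Izagirre and Makowski (arXiv:1701.06004) gave formulas for the light-traffic limit of the mean response time and for its
first two derivatives. We derive their three expressions from a single linear relation for the routing
probabilities, and we prove directly that the mean response time is analytic at arrival rate zero.
Their limit and first derivative hold as stated. Their second derivative is that of the mean \emph{service} time.
The response time has an additional term, due to waiting, which we compute. It involves the second moment of the job requirement.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:Introduction}

A dispatcher that feeds several parallel servers can reduce delays by inspecting their queues, but each inspection has a cost.
Under the power-of-two policy $SQ(2)$ it inspects two servers chosen at random, and sends the job to the one holding fewer jobs.
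This rule makes the queues dependent, and most of what is known about it is asymptotic.

One line of work lets the number of servers grow. It goes back to \citet{VDK96} and \citet{M01} for identical
exponential servers. Unequal speeds were treated by \citet{MM} under processor sharing, and by \citet{AG} and \citet{Ying}
through refined mean-field approximations of models with finite buffers.

\citet{IM} kept the number of servers fixed and let the arrival rate $\lambda$ go to zero.
Their servers are heterogeneous and first-come first-serve (FCFS). Their main result, Propositions 2.1--2.3 of that paper,
gives the mean response time and its first two derivatives at $\lambda = 0+$.
(All our references are to the arXiv version; we have not compared it with the journal version.)
The proof, which is the only one we know of, relies on the theory of \citet{RS89}.
That theory supplies differentiability and expresses each derivative as an integral over the arrival epochs of a few jobs.
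The integrands are then found by a long case analysis.

In this paper we give a proof that needs neither the Reiman--Simon theory nor that case analysis.
Let $p_k$ be the fraction of jobs sent to server $k$, and let $m_k$ be their mean service time.
Server $k$ is busy with probability $\lambda m_k p_k$. Conversely, as long as at most two jobs are present, the probability of
choosing server $k$ is an \emph{affine} function of the indicators of the busy servers. Together these facts show that
\[
p_k \quad \mbox{is proportional to} \quad \frac{1}{K-1+\lambda m_k}
\]
up to an error $O(\lambda^3)$, where $K$ is the number of servers. The three expressions of Izagirre and Makowski
follow by expanding the mean service time $\sum_k m_k p_k$.

This derivation also shows that their third formula cannot hold as stated for the response time, because it leaves out a waiting time
of order $\lambda^2$. Under their assumptions, we prove their first two formulas as stated, their third formula for the
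service time, and the corrected third formula for the response time.

The tools are classical. The identity for the busy probability combines the law of \citet{Little} with the fact that
Poisson arrivals see time averages \citep{Wolff}. Obtaining derivatives and analyticity from the explicit density of the arrival epochs, or from a
regeneration cycle, is an established method; see \citet{RW89}, \citet{Zazanis} and \citet{Wang}.
Our waiting term is analogous to the light-traffic delay in the $M|G|c$ queue \citep{BS,WW}.
What we add is the linear relation for the $p_k$ and the correction.
The only queueing or renewal result that the proof quotes is the limit theorem for regenerative sequences, which identifies the stationary means.

Section \ref{sec:MainResults} contains the model and the results, and Section \ref{sec:Discussion} compares them with the earlier formulas.
An auxiliary result on busy cycles is proved in Section \ref{sec:Auxiliary}, and yields analyticity.
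The service time is treated in Section \ref{sec:Service} and the waiting time in Section \ref{sec:Waiting}.

\section{Main results}
\label{sec:MainResults}

\subsection{Model and assumptions}
\label{subsec:Model}

There are $K \geq 2$ FCFS servers with unlimited buffers and capacities $C_1, \ldots , C_K > 0$.
Job $0$ enters an empty system at time $T_0 = 0$. Jobs $1,2,\ldots$ arrive at the epochs $T_1 < T_2 < \cdots$
of a Poisson process of rate $\lambda$. Job $n$ carries a mark $\xi_n$ with three independent components:
a requirement $\sigma_n \geq 0$, a uniformly chosen pair $\Sigma_n$ of distinct servers, and a fair coin.
The marks are i.i.d. and independent of the arrival process. As in \citet{IM}, the generic requirement $\sigma$ satisfies
\begin{equation}
\bE{e^{u\sigma}} < \infty \quad \mbox{for some $u>0$.}
\label{eq:ExpMoment}
\end{equation}

Let $Q_{n,k}$ be the number of unfinished jobs that job $n$ finds at server $k$.
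Job $n$ joins the server $\nu_n$ in $\Sigma_n$ for which this number is smaller, and uses its coin in case of a tie.
It waits for a time $W_n$ and is then served for a time $S_n = \sigma_n / C_{\nu_n}$. Its response time is $R_n = S_n + W_n$.

We shall see that for small $\lambda$ each of $S_n$, $W_n$ and $R_n$ converges in distribution as $n \to \infty$.
The means of the limits are denoted by $S(\lambda)$, $W(\lambda)$ and $R(\lambda)$.
All $O(\cdot)$ terms refer to $\lambda \downarrow 0$, with the capacities and the law of $\sigma$ fixed.

\subsection{The first two derivatives}
\label{subsec:Derivatives}

For $k = 1, \ldots , K$ and $j=1,2,3$, put
\[
m_k = \frac{\bE{\sigma}}{C_k}, \qquad
\Gamma_j = \sum_{k=1}^K \frac{1}{C_k^j}, \qquad
\mu_j = \frac{1}{K}\sum_{k=1}^K m_k^j = \frac{\Gamma_j}{K} \left( \bE{\sigma} \right)^j ,
\]
and write $\Gamma = \Gamma_1$.

\begin{theorem}
\label{thm:Main}
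Under the assumptions of Section \ref{subsec:Model}, the function $R$ extends analytically to a neighborhood of $\lambda = 0$.
The limits of $R$, $R'$ and $R''$ as $\lambda \downarrow 0$ are
\begin{align}
R(0+) &= \frac{\Gamma}{K} \, \bE{\sigma},
\label{eq:R0} \\
R'(0+) &= \frac{1}{K-1} \left( \frac{\Gamma^2}{K^2} - \frac{\Gamma_2}{K} \right) \left( \bE{\sigma} \right)^2 ,
\label{eq:R1} \\
R''(0+) &= \frac{2}{K^2(K-1)^2} \left( \frac{\Gamma^3}{K} - 2 \Gamma \Gamma_2 + K \Gamma_3 \right) \left( \bE{\sigma} \right)^3
\nonumber \\
&\qquad + \frac{\Gamma \Gamma_2 - \Gamma_3}{K^2(K-1)^2} \, \bE{\sigma} \bE{\sigma^2} .
\label{eq:R2}
\end{align}
The first term in \eqref{eq:R2} is $S''(0+)$ and the second is $W''(0+)$.
\end{theorem}

The theorem is obtained by reading off Taylor coefficients from the next three propositions, which hold under the same assumptions.

\begin{proposition}
\label{prop:Analytic}
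There is $\lambda_0 > 0$ such that, for $0 < \lambda < \lambda_0$, the stationary means exist, are finite and satisfy
$R(\lambda) = S(\lambda) + W(\lambda)$. All three extend analytically to the complex disc of radius $\lambda_0$ about the origin.
\end{proposition}

\begin{proposition}
\label{prop:Service}
The mean service time satisfies
\[
S(\lambda) = \mu_1 + \frac{\mu_1^2 - \mu_2}{K-1} \, \lambda
+ \frac{\mu_1^3 - 2 \mu_1 \mu_2 + \mu_3}{(K-1)^2} \, \lambda^2 + O(\lambda^3).
\]
\end{proposition}

\begin{proposition}
\label{prop:Waiting}
The mean waiting time satisfies
\[
W(\lambda) = \frac{\Gamma \Gamma_2 - \Gamma_3}{2K^2(K-1)^2} \, \bE{\sigma} \bE{\sigma^2} \, \lambda^2 + O(\lambda^3).
\]
\end{proposition}

\section{Discussion}
\label{sec:Discussion}

Nothing in this section is used in the proofs.

\paragraph{The missing term}
Formulas \eqref{eq:R0} and \eqref{eq:R1} are Propositions 2.1 and 2.2 of \citet{IM}.
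Their Proposition 2.3 equates $R''(0+)$ with the first term of \eqref{eq:R2} alone. Since
\begin{equation}
\Gamma \Gamma_2 - \Gamma_3 = \sum_{k \neq \ell} \frac{1}{C_k^2 C_\ell} > 0,
\label{eq:Pairs}
\end{equation}
where the sum runs over ordered pairs, the two answers differ whenever $\bE{\sigma} > 0$.
The difference arises in the first display of their Section 9.1. There the response time of a tagged job, in the presence of two other jobs,
is taken to be its service time. But the other jobs may occupy both of the servers that the tagged job samples, and then it must wait.

\paragraph{An independent check}
Take $K=2$, $C_1 = C_2 = 1$ and $\sigma$ exponential with unit mean. The earlier formulas give $R(\lambda) = 1 + o(\lambda^2)$.
For small $\lambda$, let $\pi_j$ be the stationary probability that $j$ jobs are present.
With $j$ jobs the departure rate is at most $\min(j,2)$, so flow balance gives $\lambda \pi_{j-1} \leq \min(j,2) \pi_j$.
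The mean number of busy servers is $\lambda$, so $\pi_0 \geq 1 - \lambda$. Hence $\pi_3 \geq (1-\lambda)\lambda^3/4$.
When three jobs are present at least one is waiting, and Little's law yields
\[
R(\lambda) \geq 1 + \frac{\pi_3}{\lambda} \geq 1 + \frac{(1-\lambda)\lambda^2}{4} .
\]
This rules out $1 + o(\lambda^2)$. Theorem \ref{thm:Main} gives $R(\lambda) = 1 + \lambda^2/2 + O(\lambda^3)$.

\paragraph{Equal capacities}
If every server has capacity $C$, then
\[
R(\lambda) = \frac{\bE{\sigma}}{C} + \frac{\bE{\sigma}\bE{\sigma^2}}{2K(K-1)C^3} \, \lambda^2 + O(\lambda^3).
\]
Here, as for any capacities, the variability of $\sigma$ enters at second order.

\paragraph{Unequal capacities}
The main qualitative finding of \citet{IM} is unaffected. If the capacities are not all equal and $\bE{\sigma}>0$, then
$\mu_2 > \mu_1^2$, and $R$ is decreasing near zero.

\section{An auxiliary result}
\label{sec:Auxiliary}

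\subsection{Averages over a busy cycle}

Let $N$ be the least $n \geq 1$ such that job $n$ finds the system empty. The first busy cycle consists of jobs $0, \ldots , N-1$.
The event $[n<N]$ and the numbers $Q_{n,k}$ are determined by the history
\[
H_n = (T_0, \ldots , T_n, \xi_0, \ldots , \xi_{n-1}),
\]
and $\xi_n$ is independent of $H_n$.
Put $c = \min_k C_k$ and $L_n = (\sigma_0 + \cdots + \sigma_n)/c$. A busy server works at rate at least $c$.
On $[n<N]$ some server is busy at every instant of $[0,T_n)$. Therefore
\begin{equation}
R_n \leq L_n , \qquad \mbox{and} \qquad T_n \leq L_n \ \mbox{ on } [n<N].
\label{eq:Bounds}
\end{equation}

Call a sequence $(f_n)_{n \geq 0}$ a \emph{job functional} if each $f_n$ is a real Borel function of $(H_n,\xi_n)$, not involving $\lambda$,
with $|f_n| \leq 1 + L_n$. Under FCFS the sequences $(S_n)$, $(W_n)$ and $(R_n)$ are job functionals. Define the cycle average
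\begin{equation}
\avg{f_n} = \frac{1}{\bE{N}} \sum_{n=0}^\infty \bE{ f_n \1{n<N} } ,
\label{eq:Average}
\end{equation}
which is a function of $\lambda$ (the index $n$ on the left is a dummy).
Let $\Delta_n = \{ t \in \mathbb{R}^n : 0 < t_1 < \cdots < t_n \}$. For $t$ in $\Delta_n$, let $\mathbb{E}_t$ denote expectation over the marks
when $(T_1, \ldots , T_n)$ is held equal to $t$.

\begin{lemma}
\label{lem:Cycle}
There is $\lambda_0>0$ such that, for $0<\lambda<\lambda_0$, we have $\bE{N} < \infty$ and the series \eqref{eq:Average} converges absolutely
for every job functional. Its cycle average extends analytically to the disc $|z| < \lambda_0$.
If $f_0 = \cdots = f_{j-1} = 0$ for some $j \geq 1$, then
\begin{equation}
\avg{f_n} = \lambda^j \int_{\Delta_j} \bEt{ f_j \1{j<N} } dt + O(\lambda^{j+1}).
\label{eq:Leading}
\end{equation}
\end{lemma}

\begin{proof}
The vector $(T_1, \ldots , T_n)$ has density $\lambda^n e^{-\lambda t_n}$ on $\Delta_n$. Hence
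$\bE{f_n \1{n<N}} = \lambda^n g_n(\lambda)$, where $g_0 = \bE{f_0}$ and
\[
g_n(z) = \int_{\Delta_n} e^{-z t_n} \, \bEt{ f_n \1{n<N} } dt , \quad n \geq 1.
\]
By \eqref{eq:ExpMoment} we can choose $0 < \theta \leq 1$ with $M = \bE{e^{3\theta\sigma/c}} < \infty$.
For given marks, \eqref{eq:Bounds} confines the integration to the simplex $t_n \leq L_n$, of volume $L_n^n/n!$.
We have $1+x \leq \theta^{-1} e^{\theta x}$ and $x^n/n! \leq \theta^{-n} e^{\theta x}$ for $x \geq 0$. So, for $|z|<\theta$,
\[
|g_n(z)| \leq \bE{ e^{\theta L_n} (1+L_n) \frac{L_n^n}{n!} }
\leq \frac{\bE{e^{3\theta L_n}}}{\theta^{n+1}} = \left( \frac{M}{\theta} \right)^{n+1} .
\]
The same domination shows that $g_n$ is analytic for $|z|<\theta$. Thus $\sum_n z^n g_n(z)$ converges absolutely and
locally uniformly for $|z| < \theta/M$, and its sum is analytic there.

For $f_n \equiv 1$ this sum equals $\bE{N}$ at $z = \lambda$ and equals $1$ at $z=0$.
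Choose $\lambda_0 \leq \theta/M$ so that it has no zero in $|z|<\lambda_0$. The quotient \eqref{eq:Average} is then analytic in that disc.
Finally, if $f_0 = \cdots = f_{j-1} = 0$, then the numerator is $\lambda^j g_j(0) + O(\lambda^{j+1})$ and the denominator is $1+O(\lambda)$.
This is \eqref{eq:Leading}.
\end{proof}

\subsection{A proof of Proposition \ref{prop:Analytic}}

We use the limit theorem for regenerative sequences \citep[Section VI.1]{Asmussen}.
Suppose that a real random sequence $(Y_n)$ splits into i.i.d. cycles, the first being $Y_0, \ldots , Y_{N-1}$,
and that $N$ is aperiodic with finite mean. Then $Y_n$ converges in distribution to a random variable $Y$ with
$\bE{h(Y)} = \bE{\sum_{n<N} h(Y_n)} / \bE{N}$ for every Borel $h \geq 0$.

Our system starts afresh whenever a job finds it empty. For $\lambda<\lambda_0$ we have $\bE{N}<\infty$, and $N$ is aperiodic because
$\bP{N=1} = \bP{T_1 \geq S_0} > 0$. The theorem therefore gives
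\[
S(\lambda) = \avg{S_n}, \qquad W(\lambda) = \avg{W_n}, \qquad R(\lambda) = \avg{R_n} = S(\lambda) + W(\lambda),
\]
and Lemma \ref{lem:Cycle} completes the proof. \qed

\section{A proof of Proposition \ref{prop:Service}}
\label{sec:Service}

For $0<\lambda<\lambda_0$, let
\[
p_k = \avg{ \1{\nu_n = k} } \quad \mbox{and} \quad b_k = \avg{ \1{Q_{n,k}>0} }
\]
be the fractions of jobs that join server $k$ and that find it busy.
Since $\sigma_n$ is independent of the event $[n<N, \nu_n = k]$, we have
\begin{equation}
\avg{ S_n \1{\nu_n = k} } = m_k p_k , \qquad \mbox{and so} \qquad S(\lambda) = \sum_{k=1}^K m_k p_k .
\label{eq:S}
\end{equation}

\subsection{From routing to occupancy}

Little's law takes the form
\begin{equation}
b_k = \lambda m_k p_k .
\label{eq:Little}
\end{equation}
To verify it, let $V_n$ be the time that server $k$ needs to clear its backlog just after job $n$ has been assigned.
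The gap $A_n = T_{n+1} - T_n$ is exponential and independent of $(H_n,\xi_n)$, and
$\bP{A_n < v} = 1 - e^{-\lambda v} = \lambda \bE{\min(A_n,v)}$ for $v \geq 0$. Conditioning the $n$th term on $(H_n,\xi_n)$ gives
\[
\bE{ \sum_{n<N} \1{A_n < V_n} } = \lambda \, \bE{ \sum_{n<N} \min(A_n,V_n) } .
\]
The sum on the left counts the jobs among $1, \ldots , N$ that find server $k$ busy. It equals $\sum_{n<N} \1{Q_{n,k}>0}$,
because jobs $0$ and $N$ find the system empty. The sum on the right is the time that server $k$ works during $[0,T_N]$, which is
$\sum_{n<N} S_n \1{\nu_n=k}$. Dividing by $\bE{N}$ and using \eqref{eq:S} gives \eqref{eq:Little}.

\subsection{From occupancy to routing}

Job $n$ samples a given pair $\{k,\ell\}$ with probability $2/(K(K-1))$. It then joins server $k$ with probability
$\frac12 ( 1 + \sgn(Q_{n,\ell} - Q_{n,k}) )$, where $\sgn 0 = 0$. Summing over $\ell \neq k$, we get
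\begin{equation}
\bP{ \nu_n = k \mid H_n } = \frac{1}{K} + \frac{1}{K(K-1)} \sum_{\ell=1}^K \sgn(Q_{n,\ell} - Q_{n,k}) .
\label{eq:Routing}
\end{equation}
The key observation is that
\begin{equation}
\sgn(Q_{n,\ell} - Q_{n,k}) = \1{Q_{n,\ell}>0} - \1{Q_{n,k}>0}
\label{eq:Key}
\end{equation}
unless the two queues are nonempty and of different lengths. That exception requires at least three earlier jobs.
The difference between the two sides of \eqref{eq:Key} is thus a job functional, bounded by $1$ in absolute value, that vanishes for $n=0,1,2$.
By Lemma \ref{lem:Cycle} its cycle average is $O(\lambda^3)$.
Since $H_n$ determines $[n<N]$, the left side of \eqref{eq:Routing} has cycle average $p_k$. Hence
\begin{equation}
p_k = \frac{1}{K} + \frac{1}{K(K-1)} \sum_{\ell=1}^K (b_\ell - b_k) + O(\lambda^3).
\label{eq:Linear}
\end{equation}

\subsection{Solving for the mean service time}

Put $\varepsilon = \lambda/(K-1)$. By \eqref{eq:Little} and \eqref{eq:S}, relation \eqref{eq:Linear} becomes
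\[
(1 + \varepsilon m_k) \, p_k = \frac{1 + \varepsilon S(\lambda)}{K} + O(\varepsilon^3).
\]
Multiply by $m_k/(1+\varepsilon m_k) = m_k - \varepsilon m_k^2 + \varepsilon^2 m_k^3 + O(\varepsilon^3)$ and sum over $k$:
\[
S(\lambda) = \left( 1 + \varepsilon S(\lambda) \right) \left( \mu_1 - \varepsilon \mu_2 + \varepsilon^2 \mu_3 \right) + O(\varepsilon^3).
\]
By Proposition \ref{prop:Analytic} we may write $S(\lambda) = s_0 + s_1 \varepsilon + s_2 \varepsilon^2 + O(\varepsilon^3)$.
Comparing coefficients yields
\begin{align*}
s_0 &= \mu_1, \\
s_1 &= \mu_1 s_0 - \mu_2 = \mu_1^2 - \mu_2, \\
s_2 &= \mu_1 s_1 - \mu_2 s_0 + \mu_3 = \mu_1^3 - 2\mu_1\mu_2 + \mu_3 ,
\end{align*}
as required. \qed

\section{A proof of Proposition \ref{prop:Waiting}}
\label{sec:Waiting}

A job waits only if both servers that it samples are busy. So $W_0 = W_1 = 0$. Moreover, $W_2>0$ requires jobs $0$ and $1$ to be
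in service at time $T_2$, which implies $2<N$. Lemma \ref{lem:Cycle} with $j=2$ gives
\begin{equation}
W(\lambda) = \lambda^2 \int_{\Delta_2} \bEt{W_2} dt + O(\lambda^3).
\label{eq:W}
\end{equation}

Let $x = t_2$ and $y = t_2 - t_1$ be the ages of jobs $0$ and $1$ when job $2$ arrives.
This change of variables maps $\Delta_2$ onto $\{x>y>0\}$ and preserves area.
Fix distinct servers $k$ and $\ell$, and condition on requirements with $\sigma_0/C_k > x$ and $\sigma_1/C_\ell > y$.
Job $0$ joins server $k$ with probability $1/K$. Job $1$ then finds only that server busy, and by symmetry
joins server $\ell$ with probability $1/(K-1)$. Job $2$ then waits exactly when it samples $\{k,\ell\}$.
Its wait is $\sigma_0/C_k - x$ or $\sigma_1/C_\ell - y$ according to its coin, and each of these two outcomes of pair and coin has
probability $1/(K(K-1))$. Averaging over the requirements and summing over $(k,\ell)$, we obtain
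\[
\bEt{W_2} = \frac{w(x,y) + w(y,x)}{K^2(K-1)^2},
\]
where
\[
w(x,y) = \sum_{k \neq \ell} \bE{ \left( \frac{\sigma}{C_k} - x \right)^+ } \bP{ \frac{\sigma}{C_\ell} > y } .
\]
The integral of $w(x,y) + w(y,x)$ over $\{x>y>0\}$ is the integral of $w$ over the whole quadrant, where the variables separate:
\[
\int_0^\infty \!\! \int_0^\infty w(x,y) \, dx \, dy = \sum_{k \neq \ell} \frac{\bE{\sigma^2}}{2C_k^2} \cdot \frac{\bE{\sigma}}{C_\ell} .
\]
Together with \eqref{eq:W} and the identity $\sum_{k \neq \ell} C_k^{-2} C_\ell^{-1} = \Gamma\Gamma_2 - \Gamma_3$,
this proves Proposition \ref{prop:Waiting}, and with it Theorem \ref{thm:Main}. \qed

\end{document}
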